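# A Dimension-Free Condition for the Validity of Exact Multinomial Tests under Heterogeneous Trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact multinomial tests assume identically distributed trials, but they are also applied to independent trials whose probability vectors merely average to the null vector. This work proves that the tests keep their level under a condition that does not involve the number of categories. For Pearson's chi-square, the log-likelihood ratio and probability ordering, and for every level $0<\alpha<1/2$, there is a constant $K(\alpha)$ with the following property. If all expected counts are at least $K(\alpha)$, then identically distributed trials maximize the rejection probability. The inequality has no error term, and it is strict for every heterogeneous configuration. The value of $K(\alpha)$ is not computed.

Counterexamples show that restrictions of this kind are needed. Without a lower bound on the expected counts, each of the three tests can exceed its level by an arbitrarily large factor. For Pearson's statistic, no constant $K(\alpha)$ exists if $\alpha>1/2$, and no single constant serves all small levels. The result is applied to the calibration simplex and to level set confidence regions.

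## 1 Introduction

Exact goodness-of-fit tests refer a vector of counts to the multinomial distribution itself instead of a limit law. Samples are usually ordered by their probability or by a power divergence statistic (Cressie and Read, 1984), such as Pearson's chi-square or the log-likelihood ratio. Algorithms by Resin (2023) and Abraham (2026) have widened the range in which these tests can be computed. Their appeal is a finite-sample guarantee, which rests on the assumption that all trials have the same distribution.

This assumption often fails by design. In stratified sampling, each stratum has its own probability vector, and in forecast evaluation each trial has one. Resin (2023, Section 4.2) tests a group of forecasts against the multinomial distribution at the mean forecast. He presumes that this is adequate when the forecasts are close to each other, and checks the presumption by simulation. The underlying question is whether an exact multinomial test remains valid if only the *average* of the probability vectors equals the null vector.

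For two categories, the classical answer is due to Hoeffding (1956, Theorem 5). Among independent Bernoulli trials with a given expected number of successes, identically distributed trials minimize the probability of every integer interval that contains this expectation. Gleser (1975) refined the result by majorization.

Beyond the Bernoulli case, Bickel and van Zwet (1980) compared expectations, and Montgomery-Smith and Pruss (2001) compared tails of norms up to constant factors in both the probability and the threshold. Roos (2001) bounded the total variation distance to the multinomial distribution, which does not determine the sign of the error. Closest to the present question, Rao and Scott (1981) showed that Pearson's test is asymptotically conservative under proportionally stratified sampling with a fixed number of categories. To my knowledge, no exact inequality has been available for these tests with more than two categories.

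In this work, such an inequality is proven. Let $S$ be the count vector of independent trials with $m$ possible outcomes, and let $X$ be multinomial with the same expectation. Fix a level $0<\alpha<1/2$ and one of the three statistics. Theorem 3 provides constants $K,c>0$, independent of $m$, such that

$$\mathbb P(S\text{ is rejected})\le \mathbb P(X\text{ is rejected})-c\min\{1,\tau/\sqrt m\}$$

whenever all expected counts are at least $K$. Here $\tau$ is the average chi-square divergence of the probability vectors from their mean. Nothing else is assumed about the trials. In particular, the expected counts may stay bounded as $m$ grows.

A limit theorem does not yield this inequality, because the gain $\tau/\sqrt m$ may be far smaller than a single atom of the test statistic. The key observation is that the effect of discreteness on the *difference* of the two probabilities is also proportional to $\tau/\sqrt m$, with a constant that can be made small. This is shown in Section 3, after some preparations in Section 2. Applications are given in Section 4.

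## 2 Multinomial Tests and Heterogeneous Trials

Let $\xi_1,\dots,\xi_n$ be independent trials with values in $\{1,\dots,m\}$, $m\ge2$, and probability vectors $p_i=(p_{i1},\dots,p_{im})$. With $e_j$ the standard basis vectors, the count vector $S=\sum_i e_{\xi_i}$ lies in $\Omega_{m,n}=\{x\in\mathbb N_0^m\mid\sum_jx_j=n\}$. Put

$$\pi=\frac1n\sum_{i}p_i,\qquad \mu=n\pi,\qquad \mu_*=\min_j\mu_j>0,$$

and let $X\sim\mathcal M_m(n,\pi)$ be multinomial. The exact $p$-value of $x$ for a statistic $T$ is $p_T(x,\pi)=\mathbb P(T(X)\ge T(x))$. The test at level $\alpha$ rejects if $p_T(x,\pi)\le\alpha$. Equivalently, it rejects if $T(x)>t$, where $t$ is the lowest $(1-\alpha)$-quantile of $T(X)$.

Equip $\mathbb R^m$ with the inner product $\langle v,w\rangle=\sum_jv_jw_j/\mu_j$ and its norm $\|\cdot\|$. A vector whose entries sum to zero is called a *contrast*. With $v_i=p_i-\pi$, the *heterogeneity* of the trials is

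$$\tau=\sum_i\|v_i\|^2=\sum_{i,j}\frac{p_{ij}^2}{\mu_j}-1\in[0,m-1].$$

The $L^q$ norm of a random variable is written $\|\cdot\|_q$, and $\Phi$ is the standard normal distribution function. In the proofs, $C$ and $c$ are positive constants that depend only on the type of statistic and on any subscripts shown.

### 2.1 Test statistics

Throughout, $T$ is either a power divergence statistic

$$T^\lambda(x)=\frac{2}{\lambda(\lambda+1)}\sum_jx_j\left(\Big(\frac{x_j}{\mu_j}\Big)^\lambda-1\right)$$

with a fixed $\lambda>-1$, or the probability mass statistic $T^{\mathbb P}(x)=-2\log\mathbb P(X=x)+\text{const}$. Pearson's statistic is $T^{\chi^2}(x)=T^1(x)=\|x-\mu\|^2$, and the log-likelihood ratio $T^G$ is the limit as $\lambda\to0$.

Additive constants do not affect $p$-values, so $T$ may be written as $T(x)=\sum_j\phi_j(x_j)$. This formula also defines $T$ on all of $\mathbb N_0^m$. For $T^\lambda$, take $\phi_j(y)=\mu_j\varphi(y/\mu_j)$, where $\varphi(1)=\varphi'(1)=0$ and $\varphi''(s)=2s^{\lambda-1}$. For $T^{\mathbb P}$, take $\phi_j(y)=2\log y!-2y\log\mu_j$. The first and second differences are

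$$g_j(y)=\phi_j(y+1)-\phi_j(y),\qquad \kappa_j(y)=g_j(y+1)-g_j(y).$$

The following moment inequality is due to Boucheron et al. (2005, Theorem 2). Let $Z$ be a real or complex function of finitely many independent variables, and let $Z^{(k)}$ arise by replacing the $k$-th variable with an independent copy. If $\mathbb E'$ integrates over the copies only, then

$$\|Z-\mathbb EZ\|_q\le C_q\|\mathcal V\|_{q/2}^{1/2},\qquad \mathcal V=\sum_k\mathbb E'|Z-Z^{(k)}|^2,\qquad q\ge2.\tag{1}$$

**Lemma 1.** *Let $\mu_*\ge1$ and $\Theta_j(y)=C(1+|y-\mu_j|/\sqrt{\mu_j})^C$ with $C$ sufficiently large.*

*a) For $y\in\mathbb N_0$, one has $|g_j(y)|\le\Theta_j(y)\mu_j^{-1/2}$, $|\kappa_j(y)|\le\Theta_j(y)\mu_j^{-1}$, and*

$$\Big|g_j(y)-\frac{2(y-\mu_j)}{\mu_j}\Big|\le\frac{\Theta_j(y)}{\mu_j},\qquad \Big|\kappa_j(y)-\frac2{\mu_j}\Big|\le\frac{\Theta_j(y)}{\mu_j^{3/2}}.\tag{2}$$

*b) Let $Y$ be a count vector of independent trials with $\mu_j-3\le\mathbb EY_j\le\mu_j$ for all $j$, and let $q\ge2$. Then $\|\Theta_j(Y_j)\|_q\le C_q$ and $\|Y_j\|_q\le C_q\mu_j$. If $|f_j(y+1)-f_j(y)|\le c_j\Theta_j(y)$ for all $j$ and $y$, then*

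$$\Big\|\sum_j\big(f_j(Y_j)-\mathbb Ef_j(Y_j)\big)\Big\|_q\le C_q\Big(\sum_j\mu_jc_j^2\Big)^{1/2}.\tag{3}$$

*Proof.* a) For $y\ge\mu_j/2$, Taylor's theorem gives (2). In the case of $T^{\mathbb P}$, it is applied to $g_j(y)=2\log((y+1)/\mu_j)$. For $y<\mu_j/2$, the left sides of (2) are bounded by a polynomial in $\mu_j$, while $|y-\mu_j|/\sqrt{\mu_j}\ge\sqrt{\mu_j}/2$. The other two bounds follow after enlarging $C$.

b) The moment bounds follow from Rosenthal's inequality. For (3), apply (1) with $\mathcal V\le C\sum_j(Y_j+\mu_j)c_j^2\Theta_j(Y_j)^2$. ∎

### 2.2 Limit laws

Every contrast $w$ satisfies $\operatorname{Var}\langle w,S\rangle=\|w\|^2-\sum_i\langle w,v_i\rangle^2$. Hence the covariance operator of $S-\mu$ on the space of contrasts has eigenvalues $1-\beta_1,\dots,1-\beta_{m-1}$, where $\beta_r\in[0,1]$ and $\sum_r\beta_r=\tau$.

All limits below are taken along a sequence of models, whose index is suppressed. Let $\nu=\mathbb E[T(X)-T^{\chi^2}(X)]$, and let $N_1,N_2,\dots$ be independent standard normal variables. The next lemma is of a familiar type (cf. Morris, 1975; Rao and Scott, 1981) and is proven in Appendix A.

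**Lemma 2.** *Suppose that $\mu_*\to\infty$.*

*a) If $m$ is constant and $\beta_r\to\bar\beta_r$ for each $r$, then $T(S)-\nu$ converges in distribution to $\sum_{r=1}^{m-1}(1-\bar\beta_r)N_r^2$.*

*b) If $m\to\infty$ and $\tau/\sqrt m\to\theta<\infty$, then $(T(S)-\nu-m)/\sqrt{2m}$ converges in distribution to $N_1-\theta/\sqrt2$. If $\tau/\sqrt m\to\infty$, it tends to $-\infty$ in probability.*

## 3 Validity via Averaging of Trials

The main result is the following theorem, whose proof is completed at the end of this section.

**Theorem 3.** *Let $T=T^{\mathbb P}$ or $T=T^\lambda$ with $\lambda>-1$, and let $0<\varepsilon<1/4$. There are constants $K,c>0$, depending only on $\varepsilon$ and the type of statistic, with the following property. For all $m\ge2$, all $n$, all probability vectors $p_1,\dots,p_n$ with $\min_jn\pi_j\ge K$, and all $\alpha\in[\varepsilon,\frac12-\varepsilon]$,*

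$$\mathbb P\big(p_T(S,\pi)\le\alpha\big)\le\mathbb P\big(p_T(X,\pi)\le\alpha\big)-c\min\Big\{1,\frac{\tau}{\sqrt m}\Big\}.$$

*In particular, the left side is at most $\alpha$, and for given $\pi$ it is maximized only by $p_1=\dots=p_n=\pi$.*

The restrictions on the expected counts and on the level cannot be dropped, as shown in Appendix C.

**Proposition 4.**

*a) Let $T\in\{T^{\chi^2},T^G,T^{\mathbb P}\}$. The ratio $\mathbb P(p_T(S,\pi)\le\alpha)/\alpha$ is unbounded over all models and levels.*

*b) Let $T=T^{\chi^2}$. For every $K$ and every $\alpha\in(\frac12,1)$, there is a model with $\mu_*\ge K$ and $\mathbb P(p_T(S,\pi)\le\alpha)>\alpha$.*

*c) Let $T=T^{\chi^2}$. For every $K$, there are arbitrarily small $\alpha>0$ for which a model as in b) exists.*

The three statistics are weakly quasi M-convex (Resin, 2023). By part a), this form of convexity does not by itself ensure validity, even up to a constant factor.

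### 3.1 Two comparison formulas

For $F\colon\Omega_{m,n}\to\mathbb R$, define the symmetric multilinear form

$$h_F(w_1,\dots,w_n)=\sum_{j_1,\dots,j_n}w_{1j_1}\cdots w_{nj_n}F(e_{j_1}+\dots+e_{j_n}).$$

Then $\mathbb EF(S)=h_F(p_1,\dots,p_n)$ and $\mathbb EF(X)=h_F(\pi,\dots,\pi)$.

The first formula is a continuous version of the pairwise averaging used in majorization arguments. For $\sigma\in[0,1]$, let $S_\sigma$ be the count vector of independent trials with probability vectors $\pi+\sigma v_i$. Let $Y_\sigma^{ik}$ be the same vector with trials $i$ and $k$ omitted. For a contrast $v$ and a count vector $Y$ of $n-2$ trials, put

$$D_F(v,Y)=\sum_{j,l}v_jv_l\,\mathbb EF(Y+e_j+e_l).$$

**Lemma 5.** *For every $F$,*

$$\mathbb EF(X)-\mathbb EF(S)=\int_0^1\frac\sigma n\sum_{i<k}D_F(v_i-v_k,Y_\sigma^{ik})\,d\sigma.$$

*Moreover, $\int_0^1\frac\sigma n\sum_{i<k}\|v_i-v_k\|^2\,d\sigma=\tau/2$.*

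*Proof.* Differentiate $h_F(\pi+\sigma v_1,\dots,\pi+\sigma v_n)$ in $\sigma$. In the $i$-th resulting term, substitute $v_i=\frac1n\sum_k(v_i-v_k)$ in the differentiated argument. By symmetry, the terms for $(i,k)$ and $(k,i)$ add up to $-\frac\sigma nD_F(v_i-v_k,Y_\sigma^{ik})$. Integration gives the first identity. The second follows from $\sum_iv_i=0$. ∎

The second formula is an expansion around the multinomial distribution in the manner of Roos (2001). For $z\in\mathbb C$ and a contrast $v$, let

$$L_{z,v}=\prod_j(1+zv_j/\mu_j)^{X_j}.$$

Write $h_k(w_1,\dots,w_k)=h_F(w_1,\dots,w_k,\pi,\dots,\pi)$.

**Lemma 6.** *Suppose that $\mathbb E|F(X)L_{z,v}|\le\Lambda e^{|z|^2/2}$ for all $z\in\mathbb C$ and all contrasts $v$ with $\|v\|=1$. If $\tau\le1/500$, then $|\mathbb EF(X)-\mathbb EF(S)|\le C\Lambda\tau$ and*

$$\Big|\mathbb EF(X)-\mathbb EF(S)-\frac12\sum_ih_2(v_i,v_i)\Big|\le C\Lambda\tau^{3/2}.$$

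*Proof.* Assume $\tau>0$. Since $\pi_j(1+zv_j/\mu_j)=\pi_j+zv_j/n$,

$$\mathbb E[F(X)L_{z,v}]=\sum_{k=0}^n\binom nk\frac{z^k}{n^k}h_k(v,\dots,v).\tag{4}$$

Cauchy's estimate on $|z|^2=k$ and the bound $\binom nkn^{-k}\ge k^{-k}$ give $|h_k(v,\dots,v)|\le\Lambda(ek)^{k/2}$ for unit contrasts. Polarization costs at most a factor $k^k/k!\le e^k$. Thus, for all contrasts,

$$|h_k(w_1,\dots,w_k)|\le\Lambda(e^3k)^{k/2}\|w_1\|\cdots\|w_k\|.\tag{5}$$

Regard $v_1,\dots,v_n$ as commuting symbols, and apply $h_k$ linearly to monomials of degree $k$. Then $\mathbb EF(S)=\sum_{k=0}^nE_k$, where $E_k$ is $h_k$ applied to the part of degree $k$ of $\prod_i(1+v_i)$. Multiples of $\sum_iv_i$ are mapped to zero. The product may therefore be replaced by $\prod_i(1+v_i)e^{-v_i}$, which shows that

$$E_0=\mathbb EF(X),\qquad E_1=0,\qquad E_2=-\frac12\sum_ih_2(v_i,v_i).$$

Taking absolute values of the Taylor coefficients of $(1+y)e^{-y}$ gives the function $2+(y-1)e^y$. It is at most $e^{y^2}$ for $y\ge0$, as seen by comparing derivatives. Hence the absolute coefficients in degree $k$, weighted by the corresponding products of norms, sum to at most $r^{-k}e^{r^2\tau}$ for every $r>0$. With $r^2=k/(2\tau)$, (5) yields $|E_k|\le\Lambda(2e^4\tau)^{k/2}$. Since $2e^4\tau<1/4$, summation proves both claims. ∎

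### 3.2 Many categories

The difficult case of Theorem 3 concerns sequences with

$$m\to\infty,\qquad\mu_*\to\infty,\qquad\tau=o(\sqrt m),\qquad\alpha\to\alpha_0\in(0,\tfrac12).\tag{6}$$

These conditions are assumed throughout this subsection. No relation between the rates of $m$ and $\mu_*$ is imposed. Let $z_0=\Phi^{-1}(1-\alpha_0)>0$, fix $W\ge1$, and write $u=|\omega|\sqrt m$ for $\omega\in\mathbb R$. Constants $C$ do not depend on $W$, but the point from which a statement holds "eventually" may.

For each member of the sequence, let $Y$ be any of the vectors $S_\sigma$ or $Y_\sigma^{ik}$. As the choice is arbitrary, the statements below hold uniformly over these vectors. Omitting two trials changes $T$ by $o(1)$ in $L^1$, by Lemma 1. Lemma 2 b), applied to $X$ and to $S_\sigma$, therefore gives

$$(T(Y)-t)/\sqrt{2m}\to N_1-z_0\quad\text{in distribution}.\tag{7}$$

The main technical step states that the characteristic function of $T(Y)$ decays even after conditioning on many of the counts. Its proof is given in Appendix B.

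**Lemma 7.** *Eventually, there is a partition $J_1,J_2,J_3$ of the categories such that the $\sigma$-fields $\mathcal F_a$ generated by $(Y_j)_{j\notin J_a}$ satisfy*

$$\big\|\mathbb E[e^{\mathrm i\omega T(Y)}\mid\mathcal F_a]\big\|_4\le C(1+u)^{-5}\qquad\text{for }|\omega|\le W,\ a=1,2,3.$$

In particular, if $Z$ depends only on the counts in two of the three sets, then

$$\big|\mathbb E[e^{\mathrm i\omega T(Y)}Z]\big|\le C(1+u)^{-5}\|Z\|_2\qquad\text{for }|\omega|\le W.\tag{8}$$

Normalize Fourier transforms by $f(y)=\int\hat f(\omega)e^{\mathrm i\omega y}d\omega$. Let $\rho$ be the probability density proportional to $(\sin(y/4)/y)^4$, so that $\hat\rho$ vanishes outside $[-1,1]$. Split the indicator of rejection into a smooth part and a remainder,

$$\mathbf 1\{T(x)>t\}=\psi(T(x))+R(x),\qquad \psi(y)=\int_{-\infty}^{W(y-t)}\rho(s)\,ds.$$

**Lemma 8.** *Eventually, $\mathbb E\psi(T(X))-\mathbb E\psi(T(S))\ge\frac12\Phi'(z_0)\,\tau/\sqrt m$.*

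*Proof.* By Lemma 5, it suffices to show that eventually $D:=D_{\psi\circ T}(v,Y)\ge\Phi'(z_0)/\sqrt m$ for all unit contrasts $v$ and all $Y=Y_\sigma^{ik}$. With $g_j$ and $\kappa_j$ evaluated at $Y_j$,

$$T(Y+e_j+e_l)=T(Y)+g_j+g_l+\kappa_j\mathbf 1\{j=l\}.$$

Since $\psi'(y)=\int\hat\rho(\omega/W)e^{\mathrm i\omega(y-t)}d\omega$ and $\sum_jv_j=0$, it follows that

$$D=\int_{-W}^W\hat\rho(\omega/W)\,\mathbb E\big[e^{\mathrm i\omega(T(Y)-t)}(\mathrm i\omega A^2+B)\big]\,d\omega,\tag{9}$$

where

$$A=\sum_jv_j\frac{e^{\mathrm i\omega g_j}-1}{\mathrm i\omega},\qquad B=\sum_jv_j^2e^{2\mathrm i\omega g_j}\frac{e^{\mathrm i\omega\kappa_j}-1}{\mathrm i\omega}.$$

By Lemma 1, the $j$-th summand of $B$ differs from $2v_j^2/\mu_j$ by at most $CWv_j^2\mu_j^{-3/2}$ in $L^2$. Apply (8) to each difference. Replacing $B$ by $2$ in (9) then costs at most $CW/\sqrt{m\mu_*}=o(m^{-1/2})$.

To treat $A$, put $s=\sqrt{m/\mu_*}$ and define the real number $b=\sum_jv_j\mathbb Eg_j$. Lemma 1 gives $|\mathbb Eg_j|+\mathbb Eg_j^2\le C/\mu_j$, and the Cauchy–Schwarz inequality gives $\sum_j|v_j|/\mu_j\le s$. Therefore

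$$|b|\le Cs,\qquad|\mathbb EA-b|\le C|\omega|s\le Cu.$$

Write $A-\mathbb EA=A_1+A_2+A_3$, where $A_a$ collects the centered summands with $j\in J_a$. Inequality (3) with $c_j=|v_j|/\mu_j$ gives $\|A_a\|_4\le C$. Each term in the expansion of $A^2-b^2$ involves at most two of the three sets, so (8) yields

$$\big|\mathbb E[e^{\mathrm i\omega T(Y)}(A^2-b^2)]\big|\le C(1+s)(1+u)^{-3}.$$

Replacing $A^2$ by $b^2$ in (9) thus costs at most $C(1+s)/m=o(m^{-1/2})$. Altogether,

$$D=2\,\mathbb E\psi'(T(Y))+b^2\,\mathbb E\psi''(T(Y))+o(m^{-1/2}).\tag{10}$$

Rescale $\omega$ by $\sqrt{2m}$ in the Fourier integrals for these two expectations. The integrands converge by (7) and are dominated by (8) with $Z=1$. Hence

$$\sqrt{2m}\,\mathbb E\psi'(T(Y))\to\Phi'(z_0),\qquad 2m\,\mathbb E\psi''(T(Y))\to z_0\Phi'(z_0)>0.$$

The second term in (10) is eventually nonnegative, and the first is $(\sqrt2+o(1))\Phi'(z_0)/\sqrt m$. ∎

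The second term in (10) can be much larger than the first. Its sign is the reason for the restriction $\alpha<1/2$.

**Lemma 9.** *Eventually, $|\mathbb ER(X)-\mathbb ER(S)|\le C\tau/(W\sqrt m)$.*

*Proof.* Let $f$ be the convolution of $\rho$ with $(1+|y|)^{-3}$. Then

$$|R(x)|\le C(1+W|T(x)-t|)^{-3}\le Cf(W(T(x)-t)),$$

and $\hat f$ is bounded and vanishes outside $[-1,1]$. For $Y=X$ and for $Y=S$, each with its own partition, Lemma 7 gives

$$\big\|\mathbb E[\,|R(Y)|\mid\mathcal F_a]\big\|_4\le\frac CW\int_{-W}^W(1+u)^{-5}d\omega\le\frac{C}{W\sqrt m}=:\Lambda.\tag{11}$$

Both expectations are thus at most $\Lambda$ in absolute value, which proves the claim if $\tau>1/500$.

For smaller $\tau$, it suffices to verify the hypothesis of Lemma 6 with $F=R$. Use the partition for $X$, and let $L_a$ be the product of the factors of $L_{z,v}$ with $j\notin J_a$. Then $L_a$ is $\mathcal F_a$-measurable and $|L_{z,v}|=\prod_a|L_a|^{1/2}$. Two applications of Hölder's inequality and (11) give

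$$\mathbb E|R(X)L_{z,v}|\le\prod_{a=1}^3\Big(\mathbb E\big[|R(X)|\,|L_a|^{3/2}\big]\Big)^{1/3}\le\Lambda\prod_{a=1}^3\|L_a\|_2^{1/2}.$$

By independence of the trials,

$$\|L_a\|_2^2\le\exp\sum_{j\notin J_a}\Big(2v_j\operatorname{Re}z+|z|^2\frac{v_j^2}{\mu_j}\Big).\tag{12}$$

Each category occurs in two of the three sums. For a unit contrast, the product of these bounds is therefore $e^{2|z|^2}$, and its fourth root is $e^{|z|^2/2}$. ∎

### 3.3 Proof of Theorem 3

Let $\Delta=\mathbb P(T(X)>t)-\mathbb P(T(S)>t)$, which vanishes if $\tau=0$. If the theorem were false, there would be a sequence of models and levels with $\mu_*\to\infty$, $\tau>0$ and

$$\limsup\frac{\Delta}{\min\{1,\tau/\sqrt m\}}\le0.\tag{13}$$

Pass to a subsequence along which $\alpha\to\alpha_0\in(0,\frac12)$ and $\tau/\sqrt m\to\theta\in[0,\infty]$. It may further be assumed that either $m\to\infty$, or $m$ is constant and each $\beta_r$ converges. There are four cases.

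*Case 1: $m\to\infty$ and $\theta=0$.* Lemmas 8 and 9 show that eventually

$$\Delta\ge\Big(\frac12\Phi'(z_0)-\frac CW\Big)\frac\tau{\sqrt m}.$$

For sufficiently large fixed $W$, this contradicts (13).

*Case 2: $m\to\infty$ and $\theta>0$.* With $z_0=\Phi^{-1}(1-\alpha_0)$, Lemma 2 b) gives $\Delta\to\Phi(z_0+\theta/\sqrt2)-\Phi(z_0)>0$. This contradicts (13).

*Case 3: $m$ is constant and $\theta>0$.* By Lemma 2 a), $t-\nu$ converges to the $(1-\alpha_0)$-quantile $t_0>0$ of $\chi^2_{m-1}$. Neither limit law has an atom at $t_0$, so

$$\Delta\to\mathbb P\Big(\sum_r(1-\bar\beta_r)N_r^2\le t_0<\sum_rN_r^2\Big).$$

This limit is positive because some $\bar\beta_r$ is positive, which contradicts (13).

*Case 4: $m$ is constant and $\tau\to0$.* Let $F=\mathbf 1\{T>t\}$. The calculation (12), taken over all categories, shows that Lemma 6 applies with $\Lambda=1$. Comparing coefficients of $z^2$ in (4) gives

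$$h_2(v,v)=\frac n{n-1}\,\mathbb E\Big[F(X)\Big(\langle v,X-\mu\rangle^2-\sum_j\frac{X_jv_j^2}{\mu_j^2}\Big)\Big].$$

Take any sequence of unit contrasts $v$, and complete each to an orthonormal basis of the contrasts. In this basis, $X-\mu$ has identity covariance and is a sum of independent centered vectors of norm at most $2/\sqrt{\mu_*}$. It is therefore asymptotically standard normal.

By (2) and (3), $T(X)-\nu-\|X-\mu\|^2\to0$ in $L^2$, and $\langle v,X-\mu\rangle$ is bounded in $L^4$. The last sum in the formula for $h_2$ tends to $1$ in $L^1$. With $t_0$ as in Case 3, it follows that, uniformly over unit contrasts,

$$h_2(v,v)\to\gamma:=\mathbb E\Big[(N_1^2-1)\mathbf 1\Big\{\sum_{r=1}^{m-1}N_r^2>t_0\Big\}\Big]=\mathbb P(\chi^2_{m+1}>t_0)-\mathbb P(\chi^2_{m-1}>t_0)>0.$$

Lemma 6 now gives $\Delta/\tau\to\gamma/2$, which again contradicts (13). ∎

The condition $\alpha_0<1/2$ was used only in Case 1. If $K$ and $c$ may depend on $m$, the theorem therefore holds for all $\alpha\in[\varepsilon,1-\varepsilon]$.

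Together with Lemma 2, the theorem also shows when the conservativeness disappears. For fixed $\alpha<1/2$ and $\mu_*\to\infty$, the rejection probability tends to $\alpha$ if and only if $\tau/\sqrt m\to0$.

## 4 Application

In this section, $T$, $\varepsilon$ and $K$ are as in Theorem 3, and $\alpha\in[\varepsilon,\frac12-\varepsilon]$.

### 4.1 The calibration simplex

Consider independent pairs $(f_1,\xi_1),\dots,(f_N,\xi_N)$ of probability forecasts and outcomes. The forecasts are calibrated if $\mathbb P(\xi_i=j\mid f_i)=f_{ij}$ for all $i$ and $j$. Select a group of cases by any rule that depends only on the forecasts. Let $n$, $\bar f$ and $S$ be its size, mean forecast and outcome counts.

**Corollary 10.** *If the forecasts are calibrated, then*

$$\mathbb P\big(p_T(S,\bar f)\le\alpha\mid f_1,\dots,f_N\big)\le\alpha$$

*almost surely on the event $\min_jn\bar f_j\ge K$.*

*Proof.* Given all forecasts, the group is fixed and the outcomes are independent with probability vectors $f_i$. Apply Theorem 3. ∎

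In the calibration simplex (Wilks, 2013), the groups are the cells of a hexagonal grid, and Resin (2023) colors them using the thresholds $0.1$ and $0.01$. Corollary 10 with $\varepsilon=0.01$ covers both thresholds in every cell whose expected counts reach $K$. The forecasts within a cell need not be close to each other, and the same $K$ applies to forecasts with any number of outcomes.

### 4.2 Confidence regions

Inverting the exact test gives the region $\{p\mid p_T(S,p)>\alpha\}$. For $T=T^{\mathbb P}$, this is the level set confidence region studied by Chafaï and Concordet (2009) and Malloy et al. (2021). By Theorem 3, it covers the average probability vector $\pi$ of arbitrary independent trials with probability at least $1-\alpha$, provided that $\min_jn\pi_j\ge K$. Under stratified sampling with replacement and proportional allocation, $\pi$ is the vector of population proportions.

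## 5 Concluding Remarks

At any fixed level below one half, identically distributed trials were shown to be least favorable for the usual exact multinomial tests once all expected counts exceed a constant. This constant does not depend on the number of categories, the null vector or the heterogeneity. The proof uses only the bounds in Lemma 1 a), so it applies to any family of statistics $\sum_j\phi_j(x_j)$ that satisfies them.

The proof gives no numerical value of $K$, and so it does not certify the level for a particular data set. Finding a usable value at conventional levels is the main practical question left open. The boundary level $\alpha=1/2$ is not decided either. Finally, Proposition 4 c) rules out a single constant for all small levels in the case of Pearson's statistic, but leaves this possibility open for $T^G$ and $T^{\mathbb P}$.

## Appendix A: Proof of Lemma 2

Let $F=T-T^{\chi^2}$. By (2) and (3), $\operatorname{Var}F(S)\le Cm/\mu_*$. Moreover, $D_F(v,Y)=\sum_jv_j^2\,\mathbb E[\kappa_j(Y_j)-2/\mu_j]$, so Lemma 5 gives $|\mathbb EF(S)-\nu|\le C\tau/\sqrt{\mu_*}$. Hence

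$$\|T(S)-\nu-T^{\chi^2}(S)\|_2\le C(\sqrt m+\tau)/\sqrt{\mu_*},$$

and it suffices to treat Pearson's statistic. Its mean is $m-1-\tau$, and its variance is $O(m)$ by (3). This settles the case $\tau/\sqrt m\to\infty$.

For the other cases, use Lindeberg's method. Replace the vectors $\zeta_i=e_{\xi_i}-p_i$, one at a time, by independent centered Gaussian vectors with the same covariances. Let $f$ have three bounded derivatives. By Taylor's theorem, $f((\|w+\zeta\|^2-m)/\sqrt m)$ differs from a polynomial of degree two in $\zeta$ by at most

$$C_f\big(|\langle w,\zeta\rangle|^3+\|\zeta\|^3+\|\zeta\|^4\big)/m.$$

In step $i$, the sum $w$ of the other vectors is independent of $\zeta_i$ and satisfies $\mathbb E|w_j|^3\le C\mu_j^{3/2}$. The expected remainder for $\zeta=\zeta_i$ is thus at most $C_fm^{-1}\sum_jp_{ij}\mu_j^{-3/2}$. The same bound holds for the Gaussian replacement, whose third and fourth moments are bounded by constant multiples of the corresponding powers of its second moments. The total error is at most $C_f/\sqrt{\mu_*}$.

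The squared norm of the Gaussian sum is distributed as $\sum_r(1-\beta_r)N_r^2$, which proves a). For b), note that $\sum_r\beta_rN_r^2$ has mean $\tau$ and variance at most $2\tau=o(m)$, and apply the central limit theorem to $\sum_rN_r^2$. ∎

## Appendix B: Proof of Lemma 7

In this appendix, $\xi_i$ and $p_i$ denote the trials that make up $Y$ and their probability vectors, and the $\xi_i'$ are independent copies. Put

$$w_{jl}=\sum_ip_{ij}p_{il},\qquad P_{jl}=\frac{w_{jl}}{\mu_j},\qquad d_l=\sum_jP_{jl},\qquad\eta=36^{-6}.$$

The row sums of $P$ lie in $[1-2/\mu_*,1]$, and its trace is at most $1+\tau=o(m)$. All estimates are for sufficiently late members of the sequence. Two cases are distinguished.

### B.1 The case $\max_ld_l\le\eta m$

*Step 1: Choice of blocks.* Assign the categories independently and uniformly to 36 blocks. For a block $\mathcal B$, the sum $\sum_{j\ne l\in\mathcal B}P_{jl}$ has mean $(1-o(1))m/36^2$. Reassigning category $l$ changes it by at most $1+d_l$. By the Efron–Stein inequality, its variance is at most $\sum_l(1+d_l)^2\le3\eta m^2$.

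By Chebyshev's inequality, the probability that some block deviates from its mean by more than $m/(3\cdot36^2)$ is at most $27/36$. Hence an assignment can be fixed such that

$$\sum_{j\ne l\in\mathcal B}P_{jl}\ge\frac m{2\cdot36^2}\qquad\text{for every block }\mathcal B.\tag{14}$$

Let $\mathcal G$ be the $\sigma$-field recording the block in which each $\xi_i$ falls. Given $\mathcal G$, the counts in different blocks are independent.

*Step 2: An identity.* The next argument uses exchangeable pairs in the sense of Stein (1986). Fix a block $\mathcal B$, and let $T_{\mathcal B}=\sum_{j\in\mathcal B}\phi_j(Y_j)$. Call trial $i$ an *edge* from $j$ to $l$ if $\xi_i=j$ and $\xi_i'=l$ are distinct elements of $\mathcal B$. Let $N_{jl}$ be the number of such edges, and define

$$\delta_{jl}=g_l(Y_l)-g_j(Y_j-1),\qquad\Gamma=\sum_{j\ne l\in\mathcal B}N_{jl}\big(1-e^{\mathrm i\omega\delta_{jl}}\big).$$

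Here $g_j(-1):=g_j(0)$, which extends Lemma 1 a) to $y=-1$.

Interchanging $\xi_i$ and $\xi_i'$ whenever trial $i$ is an edge preserves the joint law and the block of every trial. It changes $T_{\mathcal B}$ by $\delta_{\xi_i\xi_i'}$. Summing over $i$ gives $\mathbb E[\Gamma e^{\mathrm i\omega T_{\mathcal B}}\mid\mathcal G]=0$, and therefore

$$|\mathbb E\Gamma|\cdot\big\|\mathbb E[e^{\mathrm i\omega T_{\mathcal B}}\mid\mathcal G]\big\|_q\le\|\Gamma-\mathbb E\Gamma\|_q.\tag{15}$$

*Step 3: The mean of $\Gamma$.* Given that trial $i$ is an edge from $j$ to $l$, the variable $\delta_{jl}$ equals $\delta=g_l(\tilde Y_l)-g_j(\tilde Y_j)$, where $\tilde Y$ counts the other trials. The counts $\tilde Y_j$ and $\tilde Y_l$ have nonpositive covariance, and $\operatorname{Var}\tilde Y_j\ge\mu_j(1-P_{jj})-3$. Lemma 1 gives

$$\mathbb E\delta^2\ge\frac{2(1-P_{jj})}{\mu_j}-C(\mu_j^{-2}+\mu_l^{-2}),\qquad\mathbb E\delta^4\le C(\mu_j^{-2}+\mu_l^{-2}).$$

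Use $1-\cos y\ge y^2/2-y^4/24$, and sum with weights $p_{ij}p_{il}$. For $|\omega|\le W$, (14) and the bound on the trace of $P$ yield

$$\operatorname{Re}\mathbb E\Gamma\ge\omega^2\Big(\sum_{j\ne l\in\mathcal B}P_{jl}(1-P_{jj})-\frac{CW^2m}{\mu_*}\Big)\ge c\,\omega^2m.\tag{16}$$

*Step 4: The fluctuation of $\Gamma$.* Apply (1) to the independent pairs $(\xi_k,\xi_k')$. Let $Y'$ be the count vector of the copies, write $\Theta_j=\Theta_j(Y_j)$, and put

$$M_{jl}=N_{jl}+N_{lj},\qquad H_j=\sum_l(N_{lj}-N_{jl}),\qquad U_j=Y_j+Y_j'+\mu_j.$$

Then $\sum_lM_{jl}\le U_j$ and $\|U_j\|_q\le C_q\mu_j$. The variable $H_j$ is a sum of independent symmetric variables with values in $\{-1,0,1\}$ and total variance at most $2\mu_j$. Hence $\|H_j\|_q\le C_q\sqrt{\mu_j}$. The maxima $\Theta_*=\max_j\Theta_j$ and $U_*=\max_jU_j/\mu_j$ have $L^q$ norms at most $C_qm^{1/14}$, since all moments of the individual variables are bounded.

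Regard $\Gamma$ as a function of the separate arguments $Y$ and $(N_{jl})$. Raising $Y_j$ by one adds $\kappa_j(Y_j)$ to each $\delta_{lj}$ and subtracts $\kappa_j(Y_j-1)$ from each $\delta_{jl}$. By Lemma 1, the contribution of an edge between $j$ and $l$ then changes by $-2\mathrm i\omega/\mu_j$ if it enters $j$, and by $2\mathrm i\omega/\mu_j$ if it leaves $j$. The error in either case is at most

$$C|\omega|\Theta_j\mu_j^{-3/2}+C\omega^2\Theta_*^2\mu_j^{-1}(\mu_j^{-1/2}+\mu_l^{-1/2}).$$

The main terms sum to $-2\mathrm i\omega H_j/\mu_j$. Lowering $Y_j$ is analogous. Inserting or deleting an edge between $j$ and $l$ changes $\Gamma$ by at most $C|\omega|(\Theta_j\mu_j^{-1/2}+\Theta_l\mu_l^{-1/2})$.

To resample one pair, first update $Y$ and then update the edges. Bounded shifts of $Y_j$ alter $\Theta_j$ by bounded factors. So $\Gamma$ changes by at most $C\sum Q_j$, where the sum is over the at most four categories of $\mathcal B$ involved, and

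$$Q_j=|\omega|\Big(\frac{|H_j|}{\mu_j}+\frac{\Theta_jU_j}{\mu_j^{3/2}}\Big)+\frac{\omega^2\Theta_*^2}{\mu_j}\sum_lM_{jl}\big(\mu_j^{-1/2}+\mu_l^{-1/2}\big).$$

Thus $\mathcal V\le C\sum_jU_jQ_j^2$. The first part of $Q_j$ contributes at most $C_q\omega^2m$ to $\|\mathcal V\|_{q/2}$. By the Cauchy–Schwarz inequality, the second part contributes to $\mathcal V$ at most

$$C\omega^4\Theta_*^4U_*^2\sum_{j,l}M_{jl}\big(\mu_j^{-1}+\mu_l^{-1}\big)\le C\omega^4\Theta_*^4U_*^3\,m,$$

which has $L^{q/2}$ norm at most $C_q\omega^4m^{3/2}$. Hence

$$\|\Gamma-\mathbb E\Gamma\|_q\le C_q\big(|\omega|m^{1/2}+\omega^2m^{3/4}\big).\tag{17}$$

*Step 5: Combining blocks.* For $0<|\omega|\le W$, (15)–(17) give

$$\big\|\mathbb E[e^{\mathrm i\omega T_{\mathcal B}}\mid\mathcal G]\big\|_{48}\le C(u^{-1}+m^{-1/4}).$$

Let each $J_a$ be the union of twelve blocks. By conditional independence,

$$\big|\mathbb E[e^{\mathrm i\omega T(Y)}\mid\mathcal G\vee\mathcal F_a]\big|=\prod_{\mathcal B\subseteq J_a}\big|\mathbb E[e^{\mathrm i\omega T_{\mathcal B}}\mid\mathcal G]\big|.$$

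By Hölder's inequality, the $L^4$ norm of this product is at most $\min\{1,C(u^{-12}+m^{-3})\}$. Conditioning on the smaller $\sigma$-field $\mathcal F_a$ does not increase the norm. Eventually $m^{-3}\le(1+W\sqrt m)^{-5}$, and the claim follows.

### B.2 The case $d_o>\eta m$ for some category $o$

In this case, counts can be moved between other categories by way of $o$.

*Step 1: Conditional independence.* Since $P_{jo}\le1$, more than $\eta m/2$ categories satisfy $w_{jo}\ge\eta\mu_j/2$. Among those different from $o$, choose $3r$ disjoint pairs, where $r=\lfloor\eta m/15\rfloor$. Assign $r$ pairs to each $J_a$, and assign the remaining categories arbitrarily.

Fix $a$. For each paired category $j\in J_a$, let $I_j$ be the set of trials with $\{\xi_i,\xi_i'\}=\{j,o\}$. Let $n_j=|I_j|$, and let $Z_j$ count the trials in $I_j$ with $\xi_i=j$. Given the sets $I_j$ and the outcomes of all other trials, the $Z_j$ are independent and binomial with parameters $n_j$ and $1/2$.

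Let $\mathcal H$ be generated by this information and by the sums $Z_j+Z_l$ for the $r$ pairs $\{j,l\}$. These sums determine $Y_o$. Thus all counts outside the $r$ pairs are $\mathcal H$-measurable, and $\mathcal F_a\subseteq\mathcal H$.

Label each pair so that $\mu_j\le\mu_l$. Given $\mathcal H$, the pairs are independent, and $\phi_j(Y_j)+\phi_l(Y_l)$ is a function $f(Z_j)$. With $s=Z_j+Z_l$ and $b(k,z)=2^{-k}\binom kz$,

$$\mathbb P(Z_j=z\mid\mathcal H)=\frac{b(n_j,z)\,b(n_l,s-z)}{b(n_j+n_l,s)}.\tag{18}$$

*Step 2: Good pairs.* Call a pair *good* if, for both of its categories $k$, each of $Y_k$, $Z_k$ and $n_k-Z_k$ is within $10\sqrt{\mu_k}$ of its mean. Each of these six conditions fails with probability at most $1/100$, by Chebyshev's inequality.

Each of the three families $(Y_k)$, $(Z_k)$ and $(n_k-Z_k)$ consists of occupancy counts of independent trials. Such counts are negatively associated, and Hoeffding's exponential inequality applies to the indicators of their upward deviations and to those of their downward deviations (Dubhashi and Ranjan, 1998). So at least $r/2$ pairs are good, except on an event of probability at most $Ce^{-cm}$.

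*Step 3: Cancellation within a good pair.* Fix a sample point at which the pair is good. Both $Z_k$ and $n_k-Z_k$ have mean $w_{ko}$. Hence $c\mu_k\le n_k\le C\mu_k$ and $|Z_k-n_k/2|\le10\sqrt{\mu_k}$ for $k=j,l$.

Consider the integers within distance $\sqrt{\mu_j}$ of the realized value of $Z_j$. By (18) and Stirling's formula, each has conditional probability at least $c/\sqrt{\mu_j}$. By (2), the second differences of $f$ on this window lie in $[1/\mu_j,5/\mu_j]$.

Put $d=\big\lfloor\frac13\sqrt{\mu_j/\max\{1,|\omega|\}}\big\rfloor$, which is eventually positive for all $|\omega|\le W$. The window contains $d$ disjoint triples $\{z,z+d,z+2d\}$, and each satisfies

$$\tfrac1{36}\min\{1,|\omega|\}\le|\omega|\,\big(f(z)-2f(z+d)+f(z+2d)\big)\le1.$$

Two of the three values of $e^{\mathrm i\omega f}$ on a triple are therefore separated by an angle of at least $\min\{1,|\omega|\}/72$. The sum of the three values has modulus at most $3-c\min\{1,\omega^2\}$. Summing over the triples gives

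$$\big|\mathbb E[e^{\mathrm i\omega f(Z_j)}\mid\mathcal H]\big|\le1-\frac{cd}{\sqrt{\mu_j}}\min\{1,\omega^2\}\le1-c\min\{\omega^2,W^{-1/2}\}.$$

Multiplying over the good pairs yields

$$\big\|\mathbb E[e^{\mathrm i\omega T(Y)}\mid\mathcal F_a]\big\|_4\le e^{-cu^2}+e^{-cm/\sqrt W}+Ce^{-cm}.$$

Eventually, the last two terms are at most $(1+W\sqrt m)^{-5}$, which completes the proof. ∎

## Appendix C: Proof of Proposition 4

a) Fix $n=2k$. Take one category $o$, together with $M_1$ categories of a first type and $M_2$ categories of a second type. Let $k$ trials be uniform on the first type. Let each of the other $k$ trials fall in $o$ with probability $1/2$ and otherwise be uniform on the second type.

For Pearson's statistic, choose $M_1=2nM$ and $M_2=(n+1)M$. For the other two statistics, choose $M_1=M^n$ and $M_2=M^{n+1}$. Let $M\to\infty$. Under both $S$ and $X$, the probability that some category other than $o$ is hit twice tends to zero.

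On samples without such a repetition, let $y_1$ and $y_2$ be the numbers of hits of the two types. Up to an additive constant,

$$T=\gamma_M\big(ny_1+(n+1)y_2\big)+O(1),$$

where $\gamma_M=4M/n$ for Pearson's statistic and $\gamma_M=2\log M$ otherwise.

The expression $ny_1+(n+1)y_2$ is at least its value at $y_1=y_2=k$ precisely if $y_1+y_2=n$ and $y_2\ge k$. The multinomial probability of this event is

$$\sum_{y=k}^n\binom ny2^{-n-y}<2^{1-k}\,4^{-k}\binom{2k}k=:\alpha.$$

For large $M$, every sample with $y_1=y_2=k$ and no repetition is thus rejected at level $\alpha$. The probability that $S$ is such a sample tends to $2^{-k}$. Finally, $2^{-k}/\alpha\ge\sqrt k/2$, and $k$ is arbitrary.

b) Assume that $K$ is a positive integer, and put $\ell=100K$. Let $M\ell$ trials be uniform on $M$ categories. The remaining $n-M\ell$ trials fall in two further categories, the first of which has probability $K/(n-M\ell)$. For large $n$, this model has $\mu_*=K$.

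As $n\to\infty$, the Poisson limit theorem shows that $T(X)$ and $T(S)$ converge in distribution to $U+V$ and $U+V'$, respectively. The summands are independent and are given as follows.

- $U=(N-K)^2/K$, where $N$ is Poisson with mean $K$.
- $V=\sum_{j=1}^M(Z_j-\ell)^2/\ell$, where the $Z_j$ are independent Poisson variables with mean $\ell$.
- $V'$ is Pearson's statistic for $M\ell$ uniform trials on $M$ categories.

It suffices to find a number $t$ with

$$\mathbb P(U+V>t)<\alpha<\mathbb P(U+V'>t).\tag{19}$$

Indeed, $t$ can be increased slightly to a continuity point of both laws. The same inequalities then hold for $T(X)$ and $T(S)$ when $n$ is large, and every sample with $T>t$ has a $p$-value below $\alpha$.

As $M\to\infty$, the variable $(V-M)/\sqrt M$ is asymptotically centered normal with variance $2+1/\ell$, by the ordinary central limit theorem. The variable $(V'-M)/\sqrt M$ is asymptotically centered normal with variance $2$ (Morris, 1975).

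For $\alpha>1/2$, the quantile $z=\Phi^{-1}(1-\alpha)$ is negative. Choose $y$ with $z\sqrt{2+1/\ell}<y<z\sqrt2$. Then $t=M+y\sqrt M$ satisfies (19) for large $M$.

c) Use the same model. By the normal limits just stated, $M$ and $s>0$ can be fixed so that $\mathbb P(V>s)<\mathbb P(V'>s)$. Put $t=s+(k-K)^2/K$, and let the integer $k$ tend to infinity. Clearly,

$$\mathbb P(U+V'>t)\ge\mathbb P(N=k)\,\mathbb P(V'>s).$$

To bound the other probability in (19), suppose that $N=k-d$ with $1\le d\le k$ and that $U+V>t$. For $k\ge4K$, this forces $V>dk/(2K)$. The total $\Sigma=\sum_jZ_j$ satisfies $V\le\Sigma^2/\ell+M\ell$, so $\Sigma\ge7\sqrt{dk}$ for large $k$.

By the Poisson tail bound $\mathbb P(\Sigma\ge y)\le(eM\ell/y)^y$, the latter event has probability at most $k^{-2\sqrt{dk}}$ for large $k$, uniformly in $d$. Furthermore, $\mathbb P(N=k-d)\le k^d\,\mathbb P(N=k)$ and $d\le\sqrt{dk}$. All values $N<k$ together thus contribute at most $k^{1-\sqrt k}\,\mathbb P(N=k)$. Since also $\mathbb P(N>k)=o(\mathbb P(N=k))$,

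$$\mathbb P(U+V>t)=\mathbb P(N=k)\big(\mathbb P(V>s)+o(1)\big).$$

For large $k$, there is therefore a level $\alpha$ satisfying (19), and these levels tend to zero. ∎
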